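# IHA: An Iterative Hull Approximation Method to Maximize Any Norm over a Linear Program, with an Exponent 3/4 That Is Optimal under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of an arbitrary norm on $\mathbb R^n$, given by an evaluation oracle, over a bounded set $W$ described by a linear program with $m$ constraints and any number of auxiliary variables. This is equivalent to minimizing a nonnegative homogeneous polyhedral function under the reverse-convex constraint $\|w\|\ge1$. The best known polynomial-time approximation factor is $O(n/\log n)$. We propose the deterministic *Iterative Hull Approximation* (IHA) method, which attains $O(n^{3/4}\log^{1/4}m)$ for all norms at once with a single list of $O(n\log n)$ points of $W$. Our main result is that the exponent $3/4$ is optimal: under the randomized Exponential Time Hypothesis, no polynomial-time algorithm attains $O(n^{3/4-\varepsilon})$, even with adaptive queries. The hard instances use polynomially many auxiliary variables. Under the same hypothesis, $3/4$ is also the exact exponent for computing an approximate vertex list of $\operatorname{conv}(W\cup-W)$, although a list of polynomial size with factor $\sqrt n$ always exists.

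## 1 Introduction

Given a nonempty rational polytope $P:=\{x\in\mathbb R^D: a_i^\top x\le b_i,\ i\in[m]\}$, where $[m]:=\{1,\dots,m\}$, its image $W\subset\mathbb R^n$ under a rational affine map, and a norm on $\mathbb R^n$, the *Norm Maximization* problem, or NM, is to compute
$$R:=\max\{\|w\|:w\in W\}.$$
The norm is available through an oracle that evaluates it at a rational point to any requested precision. An algorithm has *factor* $\alpha$ if it returns a number in $[R/\alpha,R]$, with probability at least $2/3$ if it is randomized. Since $1/R$ is the largest scaling of $W$ that fits in the unit ball, NM is also the problem of containment in a symmetric convex body.

By homogeneity, NM is equivalent to the reverse-convex problem
$$\min_{(w,y)}\{c^\top y:\ Bw+B'y\ge0,\ \|w\|\ge1\},\tag{1}$$
which we take to be feasible, with $c^\top y\ge0$ on the cone $Bw+B'y\ge0$. Problem (1) includes the arbitrary-norm separating plane of Mangasarian (1999), as well as fitting a hyperplane so as to minimize the sum or the maximum of the distances in any norm.

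Anonymous (2027) handles the constraints $\|w\|_2\ge1$ of $k$-hyperplane clustering by replacing the ball with an inscribed simplex, which is then refined by branching. That work proposes extending the method to other gauges, and notes that the initial simplex loses a factor $n$ on the Euclidean version of Mangasarian's problem. This raises the question of how much any polynomial-time method must lose when the norm is arbitrary.

The answer is known at two extremes. If $W$ is a zonotope, Eisenbrand et al. (2026) obtain the factor $O(\sqrt{n/\log n})$, matching the lower bound of Khot & Naor (2008) for the cube. If $W$ is a symmetric convex body that is itself given by an oracle, they show that the right factor is $\Theta(n/\log n)$, using the sampling method of Naszódi (2019) and the lower bounds of Brieden et al. (2001). To our knowledge, $O(n/\log n)$ is also the best published factor for sets given by linear programs.

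The same gap arises in the approximation of convex bodies by polytopes. By the theorem of John (1948), some set $V\subseteq W$ of at most $n(n+1)/2$ points satisfies $W\subseteq\sqrt n\operatorname{conv}(V\cup-V)$; see Barvinok (2014) for refinements and Huang & Rudelson (2026) for the nonsymmetric case. Eisenbrand et al. (2026) show that such a set cannot be computed from an oracle for $W$. Their argument counts queries, so it does not apply when $W$ is given explicitly.

**Contributions.** We determine the approximation exponent for linear programs with auxiliary variables, assuming the randomized Exponential Time Hypothesis (ETH).

- We give a deterministic polynomial-time method with factor $O(n^{3/4}\log^{1/4}m)$ for NM and for (1). This result is unconditional (Theorem 3 and Corollary 4).
- We prove that, under randomized ETH, no polynomial-time algorithm has factor $O(n^{3/4-\varepsilon})$ for all oracle norms (Theorem 11). The proof hides a satisfying assignment in the norm and recovers it from any algorithm that is likely to detect it.
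- We deduce that, under the same hypothesis, $3/4$ is the optimal exponent for computing $V$, a problem that involves no oracle (Corollary 12).

## 2 The IHA method

IHA approximates $\operatorname{conv}(W\cup-W)$ from the inside by $\operatorname{conv}(V\cup-V)$, where $V\subseteq W$ grows one point at a time. The norm is evaluated only at the end, on the points of $V$. We assume that $W$ spans $\mathbb R^n$, as we can otherwise work in its span. Proofs are collected in Appendix A.

### 2.1 Geometric description of the IHA method

The initial set $V=\{v_1,\dots,v_n\}$ is a basis of $\mathbb R^n$ in which every point of $W$ has coordinates in $[-2,2]$. Awerbuch & Kleinberg (2008) show how to find one with polynomially many linear optimizations over $W$. Set $G:=\frac1n\sum_{j\in[n]}v_jv_j^\top$.

Each iteration searches for a point $v\in W$ with a large value of $v^\top G^{-1}v$. If the value found is below $6n$, IHA stops. Otherwise it adds $v$ to $V$ and sets
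$$G\leftarrow\Big(1-\frac1{2n}\Big)G+\frac1{2n}vv^\top .$$
This is the classical update for rounding a point set (Khachiyan, 1996). It tolerates an inexact search:

**Lemma 1.** *Suppose that every search returns a point $v\in W$ with $v^\top G^{-1}v\ge\kappa^{-1}\max_{w\in W}w^\top G^{-1}w$. Then IHA stops with $|V|\le n\log_2(8n)$ and $W\subseteq\sqrt{6n\kappa}\,\operatorname{conv}(V\cup-V)$.*

### 2.2 The semidefinite aspect of IHA

The search amounts to maximizing $\|f(x)\|_2^2$ over $P$ for an affine map $f(x)=Ax+a$ with values in $\mathbb R^n$. Write $s_i(x):=b_i-a_i^\top x$. We use the semidefinite relaxation with pairwise products of constraints (Sherali & Adams, 1990; Lovász & Schrijver, 1991):
$$\max\Big\{\|f(\mu)\|_2^2+\operatorname{tr}(A\Sigma A^\top):\ \mu\in P,\ \Sigma\succeq0,\ s_i(\mu)s_j(\mu)+a_i^\top\Sigma a_j\ge0\ \ \forall i,j\in[m]\Big\}.\tag{2}$$
It is a semidefinite program in the variables $\mu$ and $X:=\Sigma+\mu\mu^\top$.

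A solution yields two kinds of points of $P$. The first are the conditional means $\mu-\Sigma a_i/s_i(\mu)$. If all of them have a short image under $f$, then a long step from $\mu$ along $\Sigma A^\top\sigma$ stays in $P$ for a suitable sign vector $\sigma$, which gives the second kind. Rounding with signs follows Nemirovski et al. (1999). Trying one candidate per constraint is similar in spirit to the matrix-norm algorithms of Guth et al. (2025) and Hopkins & Tiegel (2026).

**Lemma 2.** *Let $p:=\lceil\log_2(2mn)\rceil$. For rational $f$, one can compute in deterministic polynomial time a point $\hat x\in P$ with $\max_{x\in P}\|f(x)\|_2^2\le11\sqrt{np}\,\|f(\hat x)\|_2^2$.*

## 3 An approximation guarantee

Combining the two lemmas gives the following.

**Theorem 3.** *IHA runs in deterministic polynomial time and returns $V\subseteq W$ with $|V|\le n\log_2(8n)$ and*
$$W\subseteq\alpha\operatorname{conv}(V\cup-V),\qquad\alpha=O(n^{3/4}\log^{1/4}m).$$
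*Hence $R/\alpha\le\max_{v\in V}\|v\|\le R$ for every norm on $\mathbb R^n$.*

**Corollary 4.** *Let $m$ bound the numbers of variables and constraints of (1). In polynomial time, and with $O(n\log n)$ evaluations of the norm, one can compute a feasible solution of (1) and a lower bound that are within a factor $O(n^{3/4}\log^{1/4}m)$ of each other.*

The set $W$ need not be symmetric, but the symmetry of the norm is essential:

**Remark 5.** If the norm is replaced by the gauge of an arbitrary convex body with the origin in its interior, any factor that depends only on $n$ and $m$ requires $e^{\Omega(n)}$ evaluations.

## 4 Construction of the hard instances

Randomized ETH (Impagliazzo & Paturi, 2001; Dell et al., 2014) states that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta N})$.

From a formula $\varphi$ we build a set $W$. A satisfying assignment gives a point of $W$ and a functional with coefficients $\pm1$ whose value at that point is $n/3$. If $\varphi$ is unsatisfiable, all points of $W$ have Euclidean length at most about $n^{1/4}$. On a point of that length that is unrelated to the assignment, the functional is about $n^{1/4}$. The exponent comes from the ratio $n/n^{1/4}$.

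Fix $\varepsilon\in(0,3/4)$ and an integer $d\ge5$. For a formula on $N$ variables, put
$$r:=2^{\lceil N/d^3\rceil},\qquad q:=r^d,\qquad n:=3r^2 .$$
Throughout, $N$ is large in terms of $d$ and $\varepsilon$. Constants in $O(\cdot)$ may depend on $d$, except when they appear in an exponent.

**The encoding.** Let $\mathcal F$ be the space of polynomials in $\mathbb F_q[X,Y]$ of degree less than $d$ in each variable. Draw $\xi_1,\dots,\xi_r,\eta_1,\dots,\eta_r$ independently and uniformly from $\mathbb F_q$. The *lines* of the resulting grid are the $r$ *rows* $X=\xi_i$ and the $r$ *columns* $Y=\eta_j$. A *label* is a univariate polynomial of degree less than $d$, so there are $r^{d^2}$ labels. Each $F\in\mathcal F$ restricts to a label $F_\ell$ on each line $\ell$.

Let $\Gamma$ be the bipartite graph with a vertex for each line and with the following $n$ edges:

- A *crossing edge* joins each row $i$ to each column $j$. Its sign is $\beta_e:=-1$, and its *symbol* under $F$ is $F(e):=F(\xi_i,\eta_j)$.
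- Each line $\ell$ has $r$ *pendant edges*, each ending in a new leaf. Their sign is $\beta_e:=+1$, and their symbol is the whole label, $F(e):=F_\ell$.

A label $\sigma$ of $\ell$ determines a symbol $\sigma(e)$ for each of the $2r$ edges $e\ni\ell$. The signs satisfy
$$\sum_{e\ni\ell}\beta_e=0\ \text{ for every line }\ell,\qquad\sum_e\beta_e=r^2 .\tag{3}$$

**Lemma 6.** *With probability $1-o(1)$, the grid is* good*: the $\xi_i$ are distinct, the $\eta_j$ are distinct, and every $F\in\mathcal F$ is determined by its symbols on any matching of $\Gamma$ with $3d^2$ edges.*

Fix a good grid. The $d^2$ values $F(\xi_i,\eta_j)$, $i,j\in[d]$, can be prescribed freely and hold $d^2\log_2q\ge N$ bits. We store each variable of $\varphi$ in one of these bits.

**The polytope.** A labeling of a set $U$ of lines is *admissible* if its labels agree at the crossings within $U$ and it satisfies every clause whose variables are all stored on lines of $U$. A point $\nu$ of the polytope $P_\varphi$ consists of a probability distribution $\nu_U$ on the admissible labelings of each $U$ with $1\le|U|\le4$. We require $\nu_{U'}$ to be the marginal of $\nu_U$ whenever $U'\subset U$. This linear program has size $r^{O(d^2)}$, whereas $|\mathcal F|=r^{d^3}$.

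The use of large overlapping views of an assignment, and of their agreement, is in the tradition of Aaronson et al. (2014) and Dinur & Manurangsi (2018). Here it shows that, without a satisfying assignment, few lines can have a concentrated label.

**Lemma 7.** *If $\varphi$ is unsatisfiable, every $\nu\in P_\varphi$ satisfies $\sum_\ell\|\nu_\ell\|_2^2\le8d^2$.*

**The projection.** For each edge $e$ and each possible symbol $a$ of $e$, draw an independent uniform sign $h_e(a)$. Define a linear map $w_h$ into $\mathbb R^n$ by
$$w_h(\nu)_e:=\sum_\sigma\nu_\ell(\sigma)\,h_e(\sigma(e)),$$
where $\ell$ is a line incident to $e$. The two lines of a crossing edge give the same value on $P_\varphi$. Let $W:=w_h(P_\varphi)$. If $F$ stores a satisfying assignment, the point masses at its restrictions form a point of $P_\varphi$. Thus $W$ contains $w_F:=(h_e(F(e)))_e$.

**The norms.** For a line $\ell$, a label $\sigma$, and $F\in\mathcal F$, define
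$$\psi_{\ell,\sigma}(z):=\sum_{e\ni\ell}\beta_eh_e(\sigma(e))z_e,\qquad\psi_F(z):=\sum_e\beta_eh_e(F(e))z_e .$$
With $\lambda:=\lceil r^\varepsilon\rceil$, the *base norm* and the *hidden norm* are
$$\|z\|_{\rm b}:=\max\Big\{\|z\|_2,\ \max_{\ell,\sigma}|\psi_{\ell,\sigma}(z)|\Big\},\qquad\|z\|_F:=\max\Big\{\|z\|_{\rm b},\ \frac{|\psi_F(z)|}{\lambda}\Big\}.$$
Both lie between $\|z\|_2$ and $\sqrt n\|z\|_2$. The base norm involves only $2r^{d^2+1}$ functionals and does not depend on $F$. By (3),
$$\|w_F\|_F\ge r^2/\lambda .\tag{4}$$

An algorithm has enough time to guess the label of $F$ on one line, and hence $2r$ coordinates of $w_F$. The first identity in (3) makes these coordinates cancel in $\psi_F$. The same cancellation keeps the base norm small on $W$:

**Lemma 8.** *If $\varphi$ is unsatisfiable, then with probability $1-o(1)$ over $h$, every $w\in W$ satisfies $\|w\|_{\rm b}\le\rho:=\sqrt r\log_2^2r$.*

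## 5 Hardness results

The gap between (4) and Lemma 8 does not yet give a reduction, because we cannot evaluate the hidden norm without knowing $F$. We therefore run the algorithm with the base norm. This changes nothing unless the algorithm makes an *$F$-revealing* query, that is, a query $z$ with $|\psi_F(z)|>\lambda\|z\|_{\rm b}$.

A revealing query may have correlation only about $\lambda/\sqrt n$ with $\psi_F$, and we do not attempt to decode a single query. Instead, we view the queries as functions of the signs $h$ and read $F$ from their Fourier coefficients. We need a coefficient whose edges are spread over many lines, so that Lemma 6 applies. The next lemma provides it.

**Lemma 9.** *Let $y$ assign real weights to the edges of a simple bipartite graph on $v$ vertices, with $\sum_ey_e^2\le1$ and $|\sum_{e\ni u}y_e|\le1$ at every vertex $u$. Let $t\ge2$ be even, and let $\mathcal T$ be the family of sets of $t$ edges that contain a matching of size $s$. Then*
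$$\sum_{T\in\mathcal T}\prod_{e\in T}y_e\ \ge\ \frac1{2\,t!}\Big(\sum_ey_e\Big)^t-C_t\,v^s,$$
*where $C_t$ depends only on $t$.*

**Proposition 10.** *Fix a good grid, a formula $\varphi$, and $F\in\mathcal F$. Let $\mathcal A$ be a randomized algorithm that runs on $(P_\varphi,w_h)$, with the base norm as oracle, in time at most $r^{cd^2}$ for an integer $c$. Suppose that $\mathcal A$ makes an $F$-revealing query with probability at least $0.1$ over $h$ and its own coins. Then a procedure that does not depend on $F$ outputs a list containing $F$ with probability at least $0.9$. It takes time $r^{O(d^2)}$, where the constant in the exponent depends only on $c$ and $\varepsilon$.*

An algorithm with a small factor thus either distinguishes satisfiable from unsatisfiable formulas with the base norm alone, or gives away a satisfying assignment. This yields our main result.

**Theorem 11.** *Assume randomized ETH, and let $\varepsilon>0$. No randomized polynomial-time algorithm has factor $O(n^{3/4-\varepsilon})$ for NM, or for (1), with an oracle norm and auxiliary variables. Every such algorithm already fails on instances of size $n^{O(1)}$, with an exponent that depends on $\varepsilon$ and on the algorithm.*

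On these instances $\log m=O(\log n)$, so the exponent in Theorem 3 is optimal. The theorem also has a consequence with a fully explicit input.

**Corollary 12.** *Assume randomized ETH, and let $\varepsilon>0$. No randomized polynomial-time algorithm, given $W$ by a linear program with auxiliary variables, outputs with probability at least $2/3$ a finite set $V\subseteq\operatorname{conv}(W\cup-W)$ such that $W\subseteq O(n^{3/4-\varepsilon})\operatorname{conv}(V\cup-V)$.*

## 6 Concluding remarks

The approximation exponent for maximizing an oracle norm was known to be $1/2$ over zonotopes and $1$ over bodies given by an oracle. We have shown that, under randomized ETH, it is $3/4$ over linear programs with auxiliary variables. Under this hypothesis, no branching or refinement scheme that runs in polynomial time guarantees a smaller exponent on (1).

The lower bound has two limitations. It uses auxiliary variables, so for polytopes given by their facets in $\mathbb R^n$ the exponent is only known to lie in $[1/2,3/4]$. It also concerns algorithms that handle every norm, and gives no bound of $n^{3/4}$ for a fixed norm or for the special structure of Mangasarian's problem. Finally, our results are theoretical: we have not implemented IHA, and it does not address the assignment variables of $k$-hyperplane clustering.

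## A Proofs

### A.1 The upper bound

**Proof of Lemma 1.** Use the coordinates of the initial basis, so that $\det G=n^{-n}$ at the start. The matrix $G$ is always a convex combination of matrices $vv^\top$ with $v\in V\subseteq[-2,2]^n$. Hence $\operatorname{tr}G\le4n$ and $\det G\le4^n$. With $\gamma:=1/(2n)$, an update multiplies $\det G$ by
$$(1-\gamma)^n\Big(1+\frac{\gamma}{1-\gamma}v^\top G^{-1}v\Big)\ge\frac12(1+3)=2 .$$
There are thus at most $n\log_2(4n)$ updates, and $|V|\le n\log_2(8n)$.

At termination, $w^\top G^{-1}w\le6n\kappa$ on $W$. For all $c\in\mathbb R^n$ and $w\in W$, the Cauchy–Schwarz inequality gives
$$|c^\top w|^2\le(w^\top G^{-1}w)(c^\top Gc)\le6n\kappa\max_{v\in V}|c^\top v|^2 .$$
The inclusion follows by separation. ∎

**Proof of Lemma 2.** Let $R_2:=\max_P\|f\|_2$. The cases in which $P$ is a point or $R_2=0$ are trivial. Passing to the affine hull, we may assume that $P$ is full-dimensional and that all $a_i\ne0$.

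*Solving (2).* Taking $\Sigma=0$ shows that the value of (2) is at least $R_2^2$. In the variables $(\mu,X)$, the feasible region is convex. It contains a ball around $(\mu_0,\mu_0\mu_0^\top+\delta I)$, for an interior point $\mu_0$ of $P$ and a small $\delta>0$. It is also bounded: if $|x_j|\le K$ on $P$, then $K\pm x_j$ are nonnegative combinations of $1$ and the $s_i$, and multiplying them gives $X_{jj}\le K^2$.

All these data have polynomial bit size, and linear programming estimates $R_2$ within a factor $\sqrt n$. We apply the ellipsoid method (Grötschel et al., 1988) and move its output slightly towards the center of the ball. This gives a rational feasible solution of value at least $R_2^2/2$ with $s_i(\mu)>0$ for all $i$.

*First candidates.* Let $x^i:=\mu-\Sigma a_i/s_i(\mu)$. Then $s_j(x^i)=s_j(\mu)+a_j^\top\Sigma a_i/s_i(\mu)\ge0$ for all $j$, so $x^i\in P$. Let $\rho_1$ be the largest value of $\|f\|_2$ at $\mu,x^1,\dots,x^m$. The vectors
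$$u_i:=A\Sigma a_i/s_i(\mu)=f(\mu)-f(x^i)$$
have length at most $2\rho_1$.

*Second candidates.* Let $C:=A\Sigma A^\top$. If $C=0$, we return $\mu$. Otherwise some $u_i$ is nonzero, because the $a_i$ span the space, and so $\rho_1>0$. Choose a rational $\theta>0$ with $8p\rho_1^2\le\theta^2\le9p\rho_1^2$. For $\sigma\in\{\pm1\}^n$, let
$$\Phi(\sigma):=\frac{\|C\sigma\|_2^2}{\operatorname{tr}(C^2)}-n\sum_{i\in[m]}\Big(\frac{u_i^\top\sigma}\theta\Big)^{2p}.$$
For uniform $\sigma$ we have $\mathbb E(u^\top\sigma)^{2p}\le(2p-1)!!\,\|u\|_2^{2p}\le(p\|u\|_2^2)^p$. Hence $\mathbb E\Phi\ge1-nm2^{-p}\ge\frac12$. Conditional expectations of $\Phi$ can be computed exactly, by updating the first $2p$ moments of the partial sums of each $u_i^\top\sigma$. Fixing the signs one at a time, we obtain $\sigma$ with $\Phi(\sigma)\ge\frac12$.

The first term of $\Phi$ is at most $n$. Therefore $|u_i^\top\sigma|\le\theta$ for all $i$, and $\|C\sigma\|_2^2\ge\frac12\operatorname{tr}(C^2)$. The points $x^\pm:=\mu\pm\Sigma A^\top\sigma/\theta$ lie in $P$, since $s_i(x^\pm)=s_i(\mu)(1\mp u_i^\top\sigma/\theta)$. Their images are $f(\mu)\pm C\sigma/\theta$. The longer image has length $\rho_2$ with
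$$\rho_2^2\ge\frac{\|C\sigma\|_2^2}{\theta^2}\ge\frac{\operatorname{tr}(C^2)}{18p\rho_1^2}\ge\frac{(\operatorname{tr}C)^2}{18np\rho_1^2}.$$
Consequently,
$$R_2^2\le2(\rho_1^2+\operatorname{tr}C)\le2\big(1+\sqrt{18np}\big)\max\{\rho_1,\rho_2\}^2\le11\sqrt{np}\,\max\{\rho_1,\rho_2\}^2 .$$
We return the best candidate. ∎

**Proof of Theorem 3.** The case $W=\{0\}$ is trivial. After restricting to the span of $W$ we have $n\le\dim P+1\le m$, so $p=O(\log m)$.

Given $G$, compute a rational $T$ with $G^{-1}\preceq T^\top T\preceq4G^{-1}$. To do so, take an $LDL^\top$ factorization of $G^{-1}$ and round the square roots of its diagonal entries up to powers of two. Lemma 2, applied to $TW$, implements the search with $\kappa=44\sqrt{np}$.

We replace the point $v$ so found by the image of a vertex of $P$ that maximizes $v^\top G^{-1}w$ over $w\in W$. By Cauchy–Schwarz, this does not decrease the value of the quadratic form. It keeps all bit sizes polynomial. Lemma 1 now gives $\alpha=(264n\sqrt{np})^{1/2}\le17n^{3/4}p^{1/4}$. The last claim follows because norms are convex and even. ∎

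**Proof of Corollary 4.** Let $W$ be the projection onto $w$ of $\{(w,y):Bw+B'y\ge0,\ c^\top y\le1\}$. If $W$ is unbounded, linear programming finds a point of the cone with $w\ne0$ and $c^\top y=0$. A multiple of it is optimal.

Otherwise, adding bounds of polynomial bit size on the variables makes the polyhedron bounded without changing $W$. By homogeneity, the value of (1) is $1/R$. Let $v$ be the point of $V$ of largest norm. Dividing a preimage of $v$ by $\|v\|$ gives a solution of value at most $1/\|v\|$, while $1/(\alpha\|v\|)\le1/R$. Evaluating the norm to constant relative accuracy costs only a constant factor. ∎

**Proof of Remark 5.** Write $z=(z_0,z')\in\mathbb R\times\mathbb R^{n-1}$, and let $W:=\{z:\|z'\|_\infty\le z_0\le1\}$. For $\delta>0$ and $\sigma\in\{\pm1\}^{n-1}$, consider the gauges
$$g(z):=\max\{\delta\|z\|_\infty,\ \|z'\|_\infty-z_0\},\qquad g_\sigma(z):=\max\Big\{g(z),\ \frac{\sigma^\top z'}{n-1}-\frac{z_0}2\Big\}.$$
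Their maxima over $W$ are $\delta$ and at least $\frac12$, respectively. Since $g(z)\ge\frac12(\|z'\|_\infty-z_0)$, the inequality $g_\sigma(z)>g(z)$ implies $\sigma^\top z'>\frac{n-1}2\|z'\|_\infty$. For fixed $z$ and uniform $\sigma$, this has probability at most $e^{-(n-1)/8}$. Distinguishing the two gauges thus takes $e^{\Omega(n)}$ queries, for every $\delta$. ∎

### A.2 The hard instances

**Proof of Lemma 6.** Distinctness fails with probability at most $r^2/q$. Fix a nonzero $F\in\mathcal F$ and a matching of $2d^2+1$ crossing edges. The corresponding points are independent and uniform in $\mathbb F_q^2$, and each is a zero of $F$ with probability at most $2d/q$. Since $d\ge5$, we have $2dr^2/q\le q^{-1/2}$. The probability that some nonzero $F$ vanishes on some such matching is therefore at most
$$q^{d^2}(2dr^2/q)^{2d^2+1}\le q^{-1/2}.$$

Assume that neither event occurs. A matching with $3d^2$ edges contains $2d^2+1$ crossing edges, or pendant edges at $d$ distinct rows, or pendant edges at $d$ distinct columns. In each case, only the zero polynomial has all its symbols equal to zero on the matching. The claim follows because symbols are linear in $F$. ∎

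**Proof of Lemma 7.** Fix a column $\ell$ and a label $\sigma$ with $\nu_\ell(\sigma)>0$. For a row $i\in[d]$, let $\nu_{i|\sigma}$ be the law of its label under $\nu_{\{\ell,i\}}$, conditioned on $\ell$ having label $\sigma$.

Suppose that $\|\nu_{i|\sigma}\|_2^2>\frac34$ for all $i\in[d]$. Then each of these rows has a label $\tau_i$ of conditional probability greater than $\frac34$. Together, the $\tau_i$ define a truth assignment. A clause is stored on a set $I$ of at most three of these rows. Under $\nu_{I\cup\{\ell\}}$ conditioned on $\sigma$, there is a positive probability that every $i\in I$ receives $\tau_i$. By admissibility, the clause is satisfied. As this holds for every clause, we have a contradiction.

Hence $\sum_{i\in[d]}(1-\|\nu_{i|\sigma}\|_2^2)\ge\frac14$. Multiplying by $\nu_\ell(\sigma)^2$ and summing over $\sigma$ gives
$$\tfrac14\|\nu_\ell\|_2^2\le\sum_{i\in[d]}\Pr\big[\text{two independent samples of }\nu_{\{\ell,i\}}\text{ agree on }\ell\text{ and differ on }i\big].$$
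On this event, the two labels of row $i$ are distinct but agree at the crossing with $\ell$. The probability of the latter property depends only on $\nu_i$. Two distinct labels agree at no more than $d-1$ crossings, so summing over the columns gives $\sum_\ell\|\nu_\ell\|_2^2\le4d(d-1)$. The same argument applies with rows and columns exchanged. ∎

**Proof of Lemma 8.** *The functionals $\psi_{\ell,\sigma}$.* For a line $\ell$ and labels $\sigma,\sigma'$, consider
$$\sum_{e\ni\ell}\beta_eh_e(\sigma(e))h_e(\sigma'(e)).$$
If $\sigma=\sigma'$, this sum is zero by (3). Otherwise, at most $d-1$ terms are constant and the rest are independent uniform signs. By Hoeffding's inequality, the sum exceeds $\rho$ in absolute value with probability $e^{-\Omega(\log^4r)}$. There are $2r^{2d^2+1}$ such sums, so with probability $1-o(1)$ none of them does. Each value $\psi_{\ell,\sigma}(w_h(\nu))$ is an average of these sums over $\sigma'\sim\nu_\ell$, and is therefore at most $\rho$ in absolute value.

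*The Euclidean norm.* We use Maurey's sampling argument at each scale, as in proofs of the restricted isometry property (Rudelson & Vershynin, 2008; Haviv & Regev, 2016). Fix a line $\ell$. For a distribution $\pi$ on labels and an edge $e\ni\ell$, let $Z_e^h(\pi):=\sum_\sigma\pi(\sigma)h_e(\sigma(e))$. The mean of $Z_e^h(\pi)^2$ over $h$ is the probability that two independent labels drawn from $\pi$ have the same symbol on $e$. Thus
$$\sum_{e\ni\ell}\mathbb E_hZ_e^h(\pi)^2\le2r\|\pi\|_2^2+d .\tag{5}$$

For $\theta\in\{1,\frac12,\frac14,\dots,\frac1r\}$, let $J:=\lceil32\theta^{-2}\ln(16r)\rceil$. There are at most $r^{d^2J}$ empirical distributions $\hat\pi$ of $J$ labels. For each of them,
$$K^h(\hat\pi):=|\{e\ni\ell:|Z_e^h(\hat\pi)|\ge\theta/2\}|$$
is a sum of independent indicators. Let $\bar K(\hat\pi)$ be its mean over $h$. Since $\mathbb E\,2^{K^h}\le e^{\bar K}$, Markov's inequality gives $\Pr[K^h\ge2\bar K+u]\le2^{-u}$. By a union bound, with probability $1-o(1)$,
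$$K^h(\hat\pi)\le2\bar K(\hat\pi)+(d^2J+3)\log_2r\qquad\text{for all }\ell,\ \theta,\ \hat\pi .\tag{6}$$

Fix $h$ satisfying (6), and fix arbitrary $\ell$, $\theta$, and $\pi$. For any table of signs $h'$, let $\Delta(h',\hat\pi)$ count the edges $e\ni\ell$ with $|Z_e^{h'}(\hat\pi)-Z_e^{h'}(\pi)|>\theta/4$. If $\hat\pi$ is formed from $J$ independent samples of $\pi$, Hoeffding's inequality gives
$$\mathbb E_{\hat\pi}\Delta(h',\hat\pi)\le2r\cdot2e^{-J\theta^2/32}\le\tfrac14\qquad\text{for every }h'.$$
Hence some $\hat\pi$ satisfies $\Delta(h,\hat\pi)+\mathbb E_{h'}\Delta(h',\hat\pi)\le\frac12$.

For this $\hat\pi$ we have $\Delta(h,\hat\pi)=0$, so at most $K^h(\hat\pi)$ edges have $|Z_e^h(\pi)|\ge\theta$. Moreover, by (5),
$$\bar K(\hat\pi)\le\tfrac12+\sum_{e\ni\ell}\Pr_{h'}\big[|Z_e^{h'}(\pi)|\ge\theta/4\big]\le\tfrac12+16\theta^{-2}(2r\|\pi\|_2^2+d).$$
Together with (6), this gives
$$\theta^2\,|\{e\ni\ell:|Z_e^h(\pi)|\ge\theta\}|=O(r\|\pi\|_2^2+\log^2r).$$
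Every $Z\in[-1,1]$ satisfies $Z^2\le r^{-2}+4\sum_\theta\theta^2\mathbf 1[|Z|\ge\theta]$. Therefore, for all $\ell$ and $\pi$,
$$\sum_{e\ni\ell}Z_e^h(\pi)^2=O(r\|\pi\|_2^2\log r+\log^3r).$$
Take $\pi=\nu_\ell$ and sum over the $2r$ lines. Lemma 7 gives $\|w_h(\nu)\|_2^2=O(r\log^3r)$, which is at most $\rho^2$ for large $r$. ∎

### A.3 The lower bound

**Proof of Lemma 9.** Let $S:=\sum_ey_e$, and let $E_t$ be the sum of $\prod_{e\in T}y_e$ over all sets $T$ of $t$ edges. By Newton's formula, $t!\,E_t$ is a signed sum over the permutations of $[t]$, in which a cycle of length $j$ contributes the factor $\sum_ey_e^j$. For $j\ge2$ this factor has absolute value at most $1$. The identity contributes $S^t$, and every other permutation has at most $t-2$ fixed points. As $t$ is even,
$$t!\,E_t\ge S^t-t!\,(1+|S|)^{t-2}\ge\tfrac12S^t-C_t'$$
for a constant $C_t'$. It remains to show that the sets $T\notin\mathcal T$ contribute at most $C_t''v^s$ in absolute value.

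View $y$ as a matrix indexed by the two sides of the graph, with zeros at the non-edges. Then $t!$ times this contribution is the sum of $\prod_{i\in[t]}y_{a_ib_i}$ over the sequences of $t$ distinct pairs $(a_i,b_i)$ that contain no matching of size $s$.

The *pattern* of a sequence is the pair of partitions of $[t]$ recording which $a_i$ are equal and which $b_i$ are equal. We regard it as a bipartite multigraph $H$ whose vertices are the blocks and whose edges are the indices $i\in[t]$. Whether a sequence occurs in the sum depends only on its pattern. By König's theorem, every pattern that occurs has a vertex cover of size less than $s$.

Let $\operatorname{inj}(H)$ be the sum of the products over the sequences with pattern exactly $H$. Let $\hom(H)$ be the sum over all sequences that are constant on the blocks of $H$. Then $\hom(H)=\sum_{H'}\operatorname{inj}(H')$, where $H'$ ranges over the coarsenings of $H$, including $H$ itself. By Möbius inversion, $\operatorname{inj}(H)$ is a linear combination of the corresponding $\hom(H')$, with coefficients bounded in terms of $t$. Coarsening preserves the existence of a cover of size less than $s$. The number of patterns depends only on $t$, so it suffices to prove $|\hom(H')|\le v^s$ whenever $H'$ has such a cover.

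Fix the images of the cover vertices, in one of at most $v^s$ ways. The other vertices are pairwise nonadjacent, so the remaining sum is a product of factors of three kinds:

- An edge with both ends in the cover contributes an entry of $y$.
- A vertex of degree one outside the cover contributes a row sum or a column sum of $y$.
- A vertex of degree at least two outside the cover contributes a sum of entrywise products of at least two rows, or of at least two columns, possibly repeated.

Each factor has absolute value at most $1$. For the first two kinds this follows from the hypotheses. For the third it follows from Cauchy–Schwarz, since all rows and columns have Euclidean length at most $1$. ∎

**Proof of Proposition 10.** We use the following theorem (Goldreich & Levin, 1989; Kushilevitz & Mansour, 1993). Given $\theta>0$ and query access to $g:\{\pm1\}^L\to[-1,1]$, one can output in time $\operatorname{poly}(L,1/\theta)$ a list that, with probability at least $0.9$, contains every $I\subseteq[L]$ with $|\mathbb E_x[g(x)\prod_{i\in I}x_i]|\ge\theta$. The bounded case reduces to the usual Boolean one by randomized rounding with $O(\log(1/\theta))$ additional input bits.

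Let $M:=r^{cd^2}$, which is a power of two, and let $s:=3d^2$. Let $t$ be the least even integer with $\varepsilon t\ge cd^2+3s+1$. Then $t=O(d^2)$, with a constant that depends only on $c$ and $\varepsilon$.

Encode the table $h$, the coins of $\mathcal A$, and an index $j\in[M]$ as a uniform point $x\in\{\pm1\}^L$, where $L=r^{O(d^2)}$. Let $z(x)$ be the $j$-th query of the resulting run, divided by its base norm. Set $z(x):=0$ if that query is zero or does not exist. Then $\|z(x)\|_{\rm b}\le1$ always, and by hypothesis
$$\Pr_x\big[|\psi_F(z(x))|>\lambda\big]\ge\frac1{10M}.$$

Put $y_e:=\beta_eh_e(F(e))z(x)_e$. These weights on $\Gamma$ satisfy the hypotheses of Lemma 9 for every $x$. Indeed, $\sum_ey_e^2=\|z(x)\|_2^2\le1$, the sum at a line $\ell$ is $\psi_{\ell,F_\ell}(z(x))\in[-1,1]$, and the sum at a leaf is a single weight. Their total is $\psi_F(z(x))$. As $\Gamma$ has at most $r^3$ vertices, we obtain
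$$\sum_{T\in\mathcal T}\mathbb E_x\prod_{e\in T}y_e\ \ge\ \frac{\lambda^t}{20\,t!\,M}-C_tr^{3s}\ \ge\ \frac{r^{3s+1}}{20\,t!}-C_tr^{3s}\ \ge\ 1 .$$
Define $g_T(x):=\prod_{e\in T}z(x)_e\in[-1,1]$. Since $|\mathcal T|\le n^t$, some $T\in\mathcal T$ satisfies
$$\Big|\mathbb E_x\Big[g_T(x)\prod_{e\in T}h_e(F(e))\Big]\Big|\ge n^{-t}.\tag{7}$$
The polynomial $F$ is fixed, so the factors $h_e(F(e))$ are $t$ fixed, distinct coordinates of $x$. Thus (7) is a Fourier coefficient of $g_T$, and its index set names the symbols of $F$ on $T$.

The function $g_T$ does not depend on $F$, and it can be evaluated by simulating $\mathcal A$ with the base norm. Its values are rational because $t$ is even. The procedure runs the Fourier algorithm on $g_T$ with $\theta=n^{-t}$, for every $T\in\mathcal T$. For each index set of the form $\{h_e(a_e):e\in T\}$ in the output, it solves the linear system $F'(e)=a_e$, $e\in T$, for $F'\in\mathcal F$, and lists the solution if there is one. The solution is unique because the grid is good.

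By (7), the list contains $F$ with probability at least $0.9$. The running time is polynomial in $n^t$, $L$, $M$, and the size of $P_\varphi$, and is therefore $r^{O(d^2)}$. ∎

**Proof of Theorem 11.** We may assume $\varepsilon<3/4$. Suppose that $\mathcal A$ is a polynomial-time algorithm for NM with factor $\alpha=O(n^{3/4-\varepsilon})$. By taking the median of repeated runs, we may assume that it succeeds with probability at least $0.9$. On the instances of Section 4 it runs in time $r^{cd^2}$, where the integer $c$ does not depend on $d$.

We decide a formula $\varphi$ as follows.

1. Draw the grid and construct $P_\varphi$. Reject if two rows or two columns coincide, or if $P_\varphi$ is empty.
2. Run the procedure of Proposition 10. Accept if a listed polynomial stores a satisfying assignment.
3. Draw $h$ and run $\mathcal A$ on $(P_\varphi,w_h)$ with the base norm. Accept if and only if the output exceeds $\rho$.

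By Lemma 6, conditioning on a good grid changes probabilities by $o(1)$.

Suppose that $\varphi$ is unsatisfiable. Step 2 never accepts. By Lemma 8, Step 3 accepts with probability at most $0.1+o(1)$.

Suppose that $\varphi$ is satisfiable. Then $P_\varphi$ is nonempty. Fix a polynomial $F$ that stores a satisfying assignment, chosen independently of $h$. Let $\zeta$ be the probability that $\mathcal A$, run with the base norm, makes an $F$-revealing query.

If $\zeta\ge0.1$, Step 2 accepts with probability at least $0.9$. If $\zeta<0.1$, compare the run in Step 3 with the run that has the same $h$ and the same coins but uses the oracle $\|\cdot\|_F$. The two runs coincide unless the first makes an $F$-revealing query. By (4), with probability at least $0.9$ the second run outputs at least
$$\frac{r^2}{\lambda\alpha}=\Omega\big(r^{2-\varepsilon-(3/2-2\varepsilon)}\big)=\Omega(r^{1/2+\varepsilon})>\rho .$$
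Hence Step 3 accepts with probability at least $0.8$.

We have decided 3-SAT with bounded error in time $r^{O(d^2)}=2^{O(N/d+d^2)}$, where the constant depends only on $\mathcal A$ and $\varepsilon$. A sufficiently large fixed $d$ contradicts randomized ETH. The instances used have size $n^{O(d^2)}$.

Finally, consider an NM instance with map $x\mapsto\Pi x+\pi$ and $W\ne\{0\}$, a condition that linear programming can test. Then
$$\min\{\tau:\ \tau\ge0,\ a_i^\top x\le\tau b_i\ \forall i\in[m],\ w=\Pi x+\tau\pi,\ \|w\|\ge1\}$$
is an instance of (1) with value $1/R$. The lower bound therefore holds for (1) as well. ∎

**Proof of Corollary 12.** Given such a set $V$, evaluate the norm on its points to constant relative accuracy, rounding down, and return the largest value. This is a polynomial-time algorithm for NM with factor $O(n^{3/4-\varepsilon})$, contradicting Theorem 11. ∎
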